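\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\alg}{\texttt{alg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Pandora with Inaccurate Priors, One Level at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Pandora's box problem with inaccurate priors. Banihashem et al.\ showed that if each of the $n$ value distributions moves by at most $\epsilon$ in Kolmogorov distance, then the expected utility of Weitzman's rule, with its thresholds held fixed, moves by $O(n\epsilon)$. We give a short proof from the definitions: we compute the probability that the rule keeps a value above a level $t$, and integrate over $t$. The resulting bound is $n\epsilon$, which is tight.
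\end{abstract}

\section{Introduction}

In the Pandora's box problem, a searcher faces $n$ closed boxes. Box $i$ costs $c_i \ge 0$ to open and holds a value $X_i$ drawn from a distribution $D_i$, independently of the other boxes. Knowing the costs and distributions, she opens boxes one at a time and may stop whenever she likes. If $O$ is the set of boxes she has opened, her utility is
\[
    \max_{i \in O} X_i - \sum_{i \in O} c_i,
\]
where an empty maximum is $0$. The optimal strategy assigns to each box a \emph{reservation price} $\sigma_i$, defined by $\E\,[X_i - \sigma_i]_+ = c_i$, where $[x]_+ = \max\{0,x\}$.

\begin{lemma}[\cite{weitzman, kww}]\label{lm:opt}
No algorithm has expected utility above $\E\,[\max_i \min\{X_i, \sigma_i\}]_+$. Weitzman's rule attains this value: it goes through the boxes from the highest reservation price to the lowest, and stops once the best value in hand exceeds the next price.
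\end{lemma}

The problem and the rule are due to Weitzman~\cite{weitzman}. The formula in terms of the capped values $\min\{X_i,\sigma_i\}$ is due to Kleinberg, Waggoner, and Weyl~\cite{kww}; see also~\cite{armstrong, cdk}. Following work of D\"utting and Kesselheim~\cite{dk} on prophet inequalities, Banihashem et al.~\cite[Theorem~2]{source} proved that errors of size $\epsilon$ in Kolmogorov distance change the utility of the rule by $O(n\epsilon)$. They replace the distributions one at a time. To control each replacement, they show that the conditional utility is monotone and $1$-Lipschitz in the value of one box, which takes two changes to the payment scheme and a case analysis. Liu et al.~\cite[Section~3.2]{liu} also combine one-at-a-time replacement with a Lipschitz lemma, in a regret analysis. Atsidakou et al.~\cite[Proposition~3.2]{atsidakou} bound the loss from wrong thresholds by passing to the costs for which those thresholds would be optimal. Heuser and Kesselheim~\cite{hk} study errors in L\'evy distance.

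In this paper we give a simpler proof of the theorem of Banihashem et al. It splits a single event into disjoint parts, which yields an exact formula for the utility under the wrong distributions, Equation~\eqref{eq:formula}. The bound can be read off this formula. The proof needs no intermediate distributions, conditional utilities or Lipschitz lemma. It also does not use Lemma~\ref{lm:opt}, which we recover at the end as a by-product. The formula itself can be viewed as the capped-value formula of~\cite{kww}, written level by level, with a cost correction as in~\cite{atsidakou}. Our contribution is its direct derivation and the resulting proof of the theorem.

\section{Preliminaries and notation}

Let $\bD = (D_1, \dots, D_n)$ and $\bD' = (D'_1, \dots, D'_n)$ be vectors of distributions on $[0,1]$, with CDFs $F_i$ and $F'_i$. Atoms are allowed. The Kolmogorov distance is
\[
    d_K(D_i, D'_i) = \sup_{t \in [0,1]} |F_i(t) - F'_i(t)|.
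\]
The costs are fixed throughout, and $\sigma$ and $\sigma'$ are vectors of reservation prices for $\bD$ and $\bD'$. Writing an expectation as the integral of its tail, the definition of $\sigma_i$ reads
\begin{equation}\label{eq:cost}
    c_i = \int_{\sigma_i}^{\infty} \bigl(1 - F_i(t)\bigr)\,dt,
\end{equation}
where the integrand vanishes for $t \ge 1$.

We write $\alg_\sigma$ for Weitzman's rule with thresholds $\sigma$, and $W_\sigma(\bD')$ for its expected utility when the values are drawn from $\bD'$. We number the boxes in the order in which it considers them, so that $\sigma_1 \ge \dots \ge \sigma_n$. On reaching box $i$, it stops if $\max\{0, X_1, \dots, X_{i-1}\} > \sigma_i$, and opens the box otherwise. In particular, it never opens a box with $\sigma_i < 0$.\footnote{These conventions do not matter. The proof is unchanged if the rule also stops at equality. Forcing it to open box~$1$ has an effect only if it would otherwise open nothing. Its utility is then $X_1 - c_1$, whose mean changes by at most $\int_0^1 |F_1(t) - F'_1(t)|\,dt$, so Theorem~\ref{thm:main} still holds.}

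\section{Main result}

The following is Theorem~2 of~\cite{source}, with an explicit constant.

\begin{theorem}\label{thm:main}
If $d_K(D_i, D'_i) \le \epsilon$ for every $i$, then
\[
    \bigl|W_\sigma(\bD) - W_\sigma(\bD')\bigr|
    \;\le\; \sum_{i=1}^n \int_0^1 |F_i(t) - F'_i(t)|\,dt
    \;\le\; n\epsilon.
\]
\end{theorem}

By the argument of~\cite[Corollary~3]{source}, it follows that little is lost by computing the thresholds from the wrong priors.

\begin{corollary}
Under the same hypothesis, $0 \le W_\sigma(\bD) - W_{\sigma'}(\bD) \le 2n\epsilon$.
\end{corollary}
\begin{proof}
Applying Lemma~\ref{lm:opt} and Theorem~\ref{thm:main} alternately gives
\[
    W_\sigma(\bD) \ge W_{\sigma'}(\bD) \ge W_{\sigma'}(\bD') - n\epsilon
    \ge W_\sigma(\bD') - n\epsilon \ge W_\sigma(\bD) - 2n\epsilon. \qedhere
\]
\end{proof}

We now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
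Run $\alg_\sigma$ on values $X_i \sim D'_i$. Let $Y$ be the value it keeps, and let $p_i$ be the probability that it opens box $i$. Fix a level $t \in [0,1]$, and call box $i$ \emph{high} if $\sigma_i > t$ and \emph{low} otherwise. The rule never stops with $Y \le t$ while a high box is still closed. Hence $Y > t$ if and only if one of the following events occurs:
\begin{itemize}
    \item $H$: some high box, opened or not, holds a value above $t$;
    \item $L_i$, for a low box $i$: box $i$ is opened and $X_i > t$.
\end{itemize}
These events are disjoint, because a low box $i$ is opened only if all earlier boxes, including all high ones, hold values at most $\sigma_i \le t$. Whether box $i$ is opened is independent of $X_i$, so
\begin{equation}\label{eq:tail}
    \Pr[Y > t] = 1 - \prod_{i:\,\sigma_i > t} F'_i(t)
    + \sum_{i:\,\sigma_i \le t} p_i \bigl(1 - F'_i(t)\bigr).
\end{equation}
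Now $W_\sigma(\bD') = \int_0^1 \Pr[Y > t]\,dt - \sum_i p_i c_i$. Substituting \eqref{eq:cost} and \eqref{eq:tail}, and recalling that $p_i = 0$ when $\sigma_i < 0$, we get
\begin{equation}\label{eq:formula}
    W_\sigma(\bD') = \int_0^1 \Bigl( 1 - \prod_{i:\,\sigma_i > t} F'_i(t)
    + \sum_{i:\,\sigma_i \le t} p_i \bigl(F_i(t) - F'_i(t)\bigr) \Bigr)\,dt.
\end{equation}
This holds for every $\bD'$, including $\bD' = \bD$, for which the sum vanishes. Subtracting that case,
\[
    W_\sigma(\bD') - W_\sigma(\bD)
    = \int_0^1 \Bigl( \prod_{i:\,\sigma_i > t} F_i(t) - \prod_{i:\,\sigma_i > t} F'_i(t)
    + \sum_{i:\,\sigma_i \le t} p_i \bigl(F_i(t) - F'_i(t)\bigr) \Bigr)\,dt.
\]
Since $0 \le p_i \le 1$, and $|\prod_i a_i - \prod_i b_i| \le \sum_i |a_i - b_i|$ for $a_i, b_i \in [0,1]$, the integrand is at most $\sum_{i=1}^n |F_i(t) - F'_i(t)| \le n\epsilon$ in absolute value.
\end{proof}

The corollary, unlike the theorem, used Lemma~\ref{lm:opt}. To keep the paper self-contained, we derive the lemma from the same events.

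\begin{proof}[Proof of Lemma~\ref{lm:opt}]
Take $\bD' = \bD$. At level $t$, the event $H$ says that $\max_i \min\{X_i, \sigma_i\} > t$, so \eqref{eq:formula} gives
\[
    W_\sigma(\bD) = \int_0^1 \Pr[H]\,dt = \E\,[\max_i \min\{X_i, \sigma_i\}]_+.
\]
For an arbitrary algorithm, define $Y$, $p_i$ and $L_i$ in the same way. The event $Y > t$ still implies $H$ or some $L_i$, and opening box $i$ is still independent of $X_i$. By the union bound, \eqref{eq:tail} holds with ``$\le$'' in place of ``$=$''. Integrating and using \eqref{eq:cost} gives $\E\,Y \le W_\sigma(\bD) + \sum_i p_i c_i$.
\end{proof}

Finally, the bound $n\epsilon$ in Theorem~\ref{thm:main} is tight for every $n$ and every $\epsilon \in (0,1]$, even for continuous distributions. For $0 < s < 1/2$, let $D'_i$ be uniform on $[0,s]$. Let $D_i$ be the mixture of $D'_i$, with weight $1-\epsilon$, and the uniform distribution on $[1-s,1]$, with weight $\epsilon$. Set $c_i = \epsilon(1 - 3s/2)$. Then $d_K(D_i, D'_i) = \epsilon$ and $\sigma_i = s$. Under $\bD'$ the rule opens every box, so $W_\sigma(\bD') \le s - n\epsilon(1 - 3s/2)$, while $W_\sigma(\bD) \ge 0$ by Lemma~\ref{lm:opt}. The gap therefore tends to $n\epsilon$ as $s \to 0$.

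\end{document}
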